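# Partial frontier estimation from noisy data: a minimax classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

A partial frontier is a benchmark that lies below the production frontier and is easier to estimate. We ask which partial frontiers keep this advantage when outputs are observed with independent Gaussian noise. Every monotone, location-scale equivariant functional is admitted, and the risk is the worst case over all output distributions on a known bounded interval. With known noise variance, a polynomial rate is attainable if and only if the functional depends on finitely many moments. The number $d$ of moments needed is always odd, and the minimax rate is exactly $n^{-1/(2d)}$. For each of these rates there is a greatest partial frontier, closest to the true frontier at every distribution. It is computed from a Hankel matrix, and its estimator is root-$n$ asymptotically normal at each nondegenerate distribution. Apart from the mean, every partial frontier that is uniformly root-$n$ estimable without noise has minimax rate $(\log n)^{-1+o(1)}$ with known variance and $(\log n)^{-1/2+o(1)}$ with unknown variance. With unknown variance, only the mean has a polynomial minimax rate.

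*Keywords:* Deconvolution, Hankel matrix, Minimax rate, Partial frontier, Stochastic dominance, Stochastic frontier.

*JEL:* C13, C14, D24

## 1. Introduction

### 1.1. Partial frontiers in the deterministic model

A firm uses inputs $X\in\mathbb R_+^p$ to produce an output $Y\ge0$. For an input level $x$, Daouia *et al.* (2021) consider the variable
$$Y^x=Y\,\mathbb 1(X\le x),$$
whose right endpoint is the production frontier $\varphi(x)$. An endpoint is hard to estimate and sensitive to outliers. Following Cazals *et al.* (2002), it is often replaced by a partial frontier, such as the expected maximum of $m$ independent copies of $Y^x$:
$$\varphi_m(x)=\mathbb E\big[\max(Y_1^x,\dots,Y_m^x)\big].\tag{1}$$
This benchmark is monotone in $x$ and tends to $\varphi(x)$ as $m\to\infty$. For bounded outputs it can be estimated at rate $n^{-1/2}$ with no further assumption on their distribution. Quantiles [Aragon *et al.* (2005)], expectiles and upper tail means provide other benchmarks.

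### 1.2. Partial frontiers in the stochastic model

In the stochastic frontier model of Aigner *et al.* (1977), the recorded output is $Z=Y+\varepsilon$, where $\varepsilon$ is Gaussian noise. Nonparametric estimators of the full frontier then typically converge at logarithmic rates [Goldenshluger and Tsybakov (2004), Kneip *et al.* (2015), Brunel *et al.* (2021)].

Daouia *et al.* (2020) carry the partial frontier approach over to this model. They estimate (1) by Tikhonov regularization, obtain polynomial rates under a source condition, and leave the theory for unknown variance open. For Gaussian noise, their source condition excludes every distribution with the usual power behavior at the frontier (Remark 1). The question behind their work therefore remains: is there a partial frontier, not necessarily (1), that can be estimated quickly from noisy data without smoothness assumptions? If so, how close to $\varphi(x)$ can it be?

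We answer both questions for all monotone, location-scale equivariant functionals, taking the worst-case risk over all output distributions on $[0,1]$. The *degree* of a functional is the number of moments needed to determine it. Table 1 gives the rates. For each odd $d$ we also construct a partial frontier $\Theta_d$ that has rate $n^{-1/(2d)}$ and lies above every other partial frontier with that rate.

Table 1: *Minimax absolute-error rates, with $k_n=\log n/\log\log n$.*

| Partial frontier | Known variance | Unknown variance |
|---|---|---|
| The mean (degree 1) | $n^{-1/2}$ | $n^{-1/2}$ |
| Degree $d=3,5,7,\dots$ | $n^{-1/(2d)}$ | $k_n^{-1/2}$ |
| Infinite degree, polynomial rate without noise | $k_n^{-1}$, up to a factor $\log\log n$ | $k_n^{-1/2}$, up to a factor $\sqrt{\log\log n}$ |
| All others | slower than every power of $n$ | slower than every power of $n$ |

The closest earlier results concern specific targets. Lepski *et al.* (1999) and Cai and Low (2011) treat $L_r$-type norms by Hermite polynomials and moment matching. With known variance, the whole latent distribution has Wasserstein rate $k_n^{-1}$ [Wu and Yang (2020)]. The rate becomes $n^{-1/(4j-2)}$ if that distribution has $j$ atoms [Heinrich and Kahn (2018), Wu and Yang (2020)]. We use the moment techniques of these papers, but a lower bound for the whole distribution says nothing about a given functional. High-order moments have been used to estimate boundaries by Meister (2006) and Girard and Jacob (2008), and Hankel matrices to bound supports by Lasserre (2011). To our knowledge, the classification and the greatest element are new.

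Section 2 sets up the problem and Section 3 classifies the rates. Section 4 constructs $\Theta_d$ and applies it to the full frontier. Section 5 concludes, and the proofs are in the Appendix.

## 2. The model and the class of partial frontiers

### 2.1. Deconvolution problem

We observe $n$ independent copies $(X_j,Z_j)$ of $(X,Z)$, where $Z=Y+\varepsilon$. Throughout we assume that

**(C.1)** $Y$ takes values in $[0,1]$;

**(C.2)** $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $(X,Y)$.

Any known upper bound on outputs gives (C.1) after a change of units. Fix $x$. For a functional $T$ of the law of $Y^x$, put
$$R_n(T,\sigma)=\inf_{\widehat T}\ \sup\ \mathbb E\big|\widehat T-T(Y^x)\big|,$$
where the supremum runs over all laws of $(X,Y)$ satisfying (C.1). The deterministic model has risk $R_n(T,0)$; elsewhere $\sigma>0$. We write $R_n^*(T)$ when the supremum also runs over an unknown $\sigma\in[\sigma_0,\sigma_1]$, with fixed $0<\sigma_0<\sigma_1$.

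We write $S_Y(y)=\mathbb P(Y>y)$. The letter $N$ denotes a standard normal variable independent of everything else, and $\Phi$ its distribution function. The Hermite polynomials $h_l^\sigma(z)=\mathbb E(z+i\sigma N)^l$ satisfy $\mathbb E\,h_l^\sigma(y+\varepsilon)=y^l$. Hence, for $l\geq1$,
$$\widehat\mu_l=\frac1n\sum_{j=1}^n h_l^\sigma(Z_j)\,\mathbb 1(X_j\le x)\tag{2}$$
is unbiased for $\mu_l=\mathbb E(Y^x)^l$.

**Remark 1.** [Source conditions] Let $K$ be convolution with the noise density, acting from $L^2[0,\infty)$ to $L^2(w)$ for a probability weight $w$. Daouia *et al.* (2020) assume that $S_{Y^x}\in\mathrm{Range}(K^*K)^{\beta/2}$ for some $\beta>0$. For the full frontier they also assume that $S_{Y^x}(\varphi(x)-t)\sim\ell t^\rho$ as $t\downarrow0$, with $\ell,\rho>0$.

These assumptions are incompatible under (C.2). We may take $\beta\le1$, and the interpolation inequality gives $|\langle S_{Y^x},g\rangle|\le C\|Kg\|^\beta\|g\|^{1-\beta}$. Choose a bounded $g_0$ supported on $[-1,1]$ that is orthogonal to polynomials of degree less than $r$, but not to $(-t)_+^\rho$. For $g(y)=g_0((y-\varphi(x))/h)$, the left side has exact order $h^{1+\rho}$ as $h\to0$. By Taylor's formula the right side is $O(h^{\beta(r+1)})$, a contradiction for large $r$.

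### 2.2. Partial frontiers and their degree

A *partial frontier* is a real functional $T$ of the law of a bounded random variable such that

**(P.1)** $T(Y)\le T(Y')$ whenever $S_Y\le S_{Y'}$;

**(P.2)** $T(aY+b)=aT(Y)+b$ for all $a>0$ and $b\in\mathbb R$.

These are the location axioms of Bickel and Lehmann (1975), without reflection symmetry. No continuity, convexity or integral representation is assumed. The axioms imply that $T(c)=c$ for constants, and that $x\mapsto T(Y^x)$ is nondecreasing and lies below $\varphi$. The expected maximum, quantiles, expectiles and tail means all qualify. We also write $T(P)$ when $Y$ has law $P$.

The *degree* $d(T)$ is the smallest $k\ge1$ such that $T(Y)=T(Y')$ whenever $Y$ and $Y'$ share their first $k$ moments. It is infinite if there is no such $k$. The only partial frontier of degree 1 is the mean.

Let $\mathcal U_k$ be the set of nonconstant polynomials of degree at most $k$ that are nondecreasing on $\mathbb R$. For a functional of finite degree, (P.1) implies a much stronger monotonicity.

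**Lemma 1.** *Let $T$ be a partial frontier with $d(T)\le k$, and let $Y,Y'$ be bounded. If $\mathbb E\,u(Y)\le\mathbb E\,u(Y')$ for all $u\in\mathcal U_k$, then $T(Y)\le T(Y')$.*

## 3. Classification of the minimax rates

### 3.1. Polynomial rates

**Theorem 1.** *The degree of a partial frontier $T$ is odd or infinite. Under (C.1) and (C.2):*

*(i) If $d=d(T)<\infty$, there is $c_T>0$ such that, for all $n\ge1$ and $\sigma>0$,*
$$c_T\min\{1,\sigma n^{-1/(2d)}\}\le R_n(T,\sigma)\le34\,(1+\sigma\sqrt{2d})\,n^{-1/(2d)}.\tag{3}$$

*(ii) If $d(T)=\infty$, the lower bound in (3) holds for every $d$, with a constant depending on $T$ and $d$. In particular, $n^aR_n(T,\sigma)\to\infty$ for every $a>0$.*

The only possible polynomial rates are thus $n^{-1/2},n^{-1/6},n^{-1/10},\dots$, and Theorem 4 shows that each occurs. The absence of degree 2 is a form of Borch's (1969) observation that mean-variance rankings conflict with stochastic dominance.

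**Remark 2.** [Meaning of the worst case] The lower bound uses two distributions of fixed shape whose spread is small relative to the noise. It does not exclude faster rates at a fixed distribution or on a smaller class; Theorem 5(ii) is an instance. It also measures the cost of noise. For $\sigma\ge1$, a fixed small accuracy requires a sample size of order $\sigma^{2d}$ at degree $d$. At infinite degree the required size grows faster than every power of $\sigma$.

### 3.2. Logarithmic rates

Partial frontiers are used because they are easy to estimate without noise. We express this by the condition

**(R)** $R_n(T,0)=O(n^{-\gamma})$ for some $\gamma\in(0,1]$.

Many of them satisfy the Lipschitz condition

**(L)** $|T(Y)-T(Y')|\le C\,\mathbb E|Y-Y'|$ for all bounded $Y,Y'$ on a common probability space.

Under (L), the plug-in estimator gives (R) with $\gamma=1/2$. The expected maximum (1) satisfies (L) with $C=m$, and expectiles and tail means satisfy it as well.

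**Theorem 2.** *Assume (C.1) and (C.2), and let $T$ be a partial frontier satisfying (R). Then either $d(T)\le1/\gamma$, or $d(T)=\infty$ and, for all large $n$,*
$$c\,\frac{\log\log n}{\log n}\le R_n(T,\sigma)\le C\,\frac{(\log\log n)^2}{\log n},\tag{4}$$
*where $c,C>0$ depend on $T$ and $\sigma$. If $\gamma>1/3$, then (4) holds unless $T$ is the mean. If $T$ satisfies (L) and is not the mean, then $R_n(T,\sigma)\asymp\log\log n/\log n$.*

The uniform root-$n$ property that makes (1) attractive without noise therefore forces a logarithmic rate with noise, for every $m\ge2$.

**Remark 3.** [Robustness] The proof uses (R) only through the bound $|T(P)-T(Q)|\le A\,\mathrm{TV}(P,Q)^\gamma$ for laws on $[0,1]$, where TV is the total variation distance. So (4) also holds for every partial frontier, other than the mean, that changes uniformly by $O(b)$ when a fraction $b$ of the outputs is altered within $[0,1]$.

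### 3.3. Gaussian noise with unknown variance

**Theorem 3.** *Assume (C.1) and (C.2), with $\sigma\in[\sigma_0,\sigma_1]$ unknown. The mean has $R_n^*\asymp n^{-1/2}$. Every other partial frontier $T$ has $n^aR_n^*(T)\to\infty$ for all $a>0$. If such a $T$ satisfies (R), then, for all large $n$,*
$$c\,\sqrt{\frac{\log\log n}{\log n}}\le R_n^*(T)\le C\,\frac{\log\log n}{\sqrt{\log n}},\tag{5}$$
*where $c,C>0$ depend on $T,\sigma_0,\sigma_1$. If it satisfies (L) or has finite degree, the lower bound in (5) is the exact order.*

In particular, (1) has minimax rate $(\log\log n/\log n)^{1/2}$ for every fixed $m\ge2$ when the variance is unknown.

## 4. Estimation of partial and full production frontiers

### 4.1. The greatest partial frontier with a given rate

For odd $d$, define the *polynomial frontier* as the largest polynomial certainty equivalent,
$$\Theta_d(Y)=\sup_{u\in\mathcal U_d}u^{-1}\big(\mathbb E\,u(Y)\big).\tag{6}$$

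**Theorem 4.** *Assume (C.1) and (C.2), and let $d$ be odd. Then $\Theta_d$ is a partial frontier of degree $d$, so that $R_n(\Theta_d,\sigma)\asymp n^{-1/(2d)}$. If a partial frontier $T$ has $R_n(T,\sigma)=O(n^{-1/(2d)})$, or merely $\liminf_n n^{1/(2d+4)}R_n(T,\sigma)=0$, then*
$$T(Y)\le\Theta_d(Y)\quad\text{for every bounded }Y.$$

The supremum in (6) is easy to compute. For $\mu=(\mu_1,\dots,\mu_d)$, consider the Hankel matrix
$$H(\theta,\mu)=\left(\frac{\theta^{a+b+1}-\mu_{a+b+1}}{a+b+1}\right)_{0\le a,b\le(d-1)/2}.$$
If $q$ is the polynomial with coefficient vector $c$, and $u'=q^2$, then
$$c^\top H(\theta,\mu)\,c=u(\theta)-\mathbb E\,u(Y^x).\tag{7}$$
Every nonnegative polynomial on $\mathbb R$ is a sum of two squares. Hence $\Theta_d(Y^x)$ is the smallest $\theta$ for which $H(\theta,\mu)$ is positive semidefinite. For example, if $Y$ has skewness $\zeta$, then $\Theta_3(Y)=\mathbb EY+t\,\mathrm{sd}(Y)$, where $t$ is the positive root of $t^4+6t^2-4\zeta t-3=0$.

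Let $\widehat\Theta_d$ be the smallest $\theta\in[0,1]$ for which $H(\theta,\widehat\mu)$ is positive semidefinite, or $1$ if there is none. The smallest eigenvalue of $H$ is nondecreasing in $\theta$, so bisection finds $\widehat\Theta_d$. No regularization parameter is needed.

**Theorem 5.** *Assume (C.1) and (C.2), with $\sigma$ known and $d$ odd.*

*(i) The worst-case risk of $\widehat\Theta_d$ satisfies the upper bound in (3).*

*(ii) Suppose that $Y^x$ is not almost surely constant. Then the kernel of $H(\Theta_d(Y^x),\mu)$ is spanned by the coefficient vector of a unique polynomial $q$ with $q(\Theta_d(Y^x))=1$. Writing $\int_0^yq^2=\sum_{l=1}^da_ly^l$, we have*
$$\sqrt n\big(\widehat\Theta_d-\Theta_d(Y^x)\big)\xrightarrow{\mathcal L}\mathcal N(0,v^2),\qquad v^2=\mathrm{Var}\Big(\mathbb 1(X\le x)\sum_{l=1}^da_lh_l^\sigma(Z)\Big)>0 .$$

### 4.2. Estimation of the full production frontier

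By Theorem 4, $\varphi(x)-\Theta_d(Y^x)$ is the smallest distance to the frontier that is compatible with the rate $n^{-1/(2d)}$. The next result evaluates this distance. It also shows that letting $d$ grow gives a rate-optimal estimator of $\varphi(x)$.

**Theorem 6.** *Assume (C.1) and (C.2), with $\sigma$ known, and let $\rho>0$.*

*(i) Suppose that $Y^x$ has left endpoint $a$ and that $S_{Y^x}(\varphi(x)-t)=t^{\rho+o(1)}$ as $t\downarrow0$. As $d\to\infty$ through odd integers,*
$$\varphi(x)-\Theta_d(Y^x)\sim(\varphi(x)-a)\Big(\frac{\rho\log d}{d}\Big)^2 .$$

*(ii) Fix $\ell\in(0,1/2]$. Over the laws with $S_{Y^x}(\varphi(x)-t)\ge\ell t^\rho$ for $0<t\le1$, the minimax absolute-error risk for $\varphi(x)$ has order $(\log\log n)^4/(\log n)^2$. This order is attained by $\widehat\Theta_d$ with odd $d\sim k_n/6$, a choice that does not involve $\rho$ or $\ell$.*

For comparison, Brunel *et al.* (2021) obtain the upper bound $\log\log n/\sqrt{\log n}$ under polynomial tail bounds at the endpoint. Their one-dimensional result does not require (C.1). The squared rate in (i) comes from Chebyshev acceleration, as in the analysis of the Lanczos algorithm by Kuczyński and Woźniakowski (1992).

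## 5. Conclusions

For bounded outputs and Gaussian noise of known variance, the partial frontiers with a polynomial minimax rate are exactly those of finite degree. At each degree, $\Theta_d$ is the closest to the true frontier. Except for the mean, a polynomial minimax rate is incompatible with uniform root-$n$ estimability in the deterministic model, and also with an unknown variance. To avoid these conflicts in this model, one must restrict the distribution of outputs or give up one of the two axioms.

We have not determined whether the extra iterated logarithms in (4) and (5) are needed for some functionals that violate (L). The finite-sample choice of $d$ also remains to be studied.

## Appendix

Section A.1 collects auxiliary results, and Section A.2 proves the results in the text. Constants $c,C$ may change from line to line. All minimum-distance estimators minimize continuous criteria over compact sets, and we choose them measurably.

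### A.1. Auxiliary results

For a polynomial $u=\sum a_ly^l$, put $\|u\|=\sum_{l\ge1}|a_l|$. Put also $\Delta_k(Y,Y')=\max_{l\le k}|\mathbb EY^l-\mathbb EY'^l|$. The Chebyshev polynomial $\mathrm{Ch}_k$ is bounded by 1 on $[-1,1]$ and satisfies
$$\tfrac12(1+\sqrt{2v})^k\le\mathrm{Ch}_k(1+v)\le e^{k\sqrt{2v}},\qquad v\ge0.\tag{A.1}$$

Let $e_k=\max_{l\le k}|\widehat\mu_l-\mu_l|$. Since $\mathbb E|\varepsilon+i\sigma N|^{2l}=(2\sigma^2)^l\,l!$, the Jensen and Minkowski inequalities give $\mathbb E\,h_l^\sigma(Z)^2\le(1+\sigma\sqrt{2l})^{2l}$. Therefore
$$\mathbb E\,e_k\le k(1+\sigma\sqrt{2k})^kn^{-1/2}.\tag{A.2}$$
As in Wu and Yang (2020), let $\widehat P_k$ be a law on $[0,1]$ whose first $k$ moments are closest to (2), here in the maximum norm. Then $\Delta_k(\widehat P_k,Y^x)\le2e_k$.

**Lemma A.1.** *If $u$ has degree at most $k$ and $I\subset[-1,2]$ is a closed interval of length $h>0$, then $\|u\|\le(17/h)^k(\max_Iu-\min_Iu)$.*

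*Proof.* Interpolate $u-\min_Iu$ at $k+1$ equispaced points spanning $I$. The sum of absolute coefficients is submultiplicative. For the $j$th Lagrange basis polynomial it is therefore at most $(3k/h)^k/\{j!(k-j)!\}$. These bounds add up to $(6k/h)^k/k!\le(6e/h)^k$. ∎

The next bound is standard [see Cai and Low (2011) and Wu and Yang (2020)].

**Lemma A.2.** *Suppose that $\mathbb EW'=0$ and that $e^{W^2/(2\sigma^2)}$ and $e^{W'^2/(2\sigma^2)}$ are integrable. The $\chi^2$ divergence of the law of $W+\sigma N$ from that of $W'+\sigma N$ is at most*
$$e^{\mathbb EW'^2/(2\sigma^2)}\sum_{l\ge1}\frac{(\mathbb EW^l-\mathbb EW'^l)^2}{l!\,\sigma^{2l}}.$$

*Proof.* Take $\sigma=1$. The density of $W+N$, divided by $\Phi'$, is $\mathbb Ee^{zW-W^2/2}=\sum_l\mathbb EW^l\,h_l^1(z)/l!$. The series converges in $L^2(\Phi')$, where the $h_l^1/\sqrt{l!}$ are orthonormal. By Jensen's inequality, the density of $W'+N$ is at least $e^{-\mathbb EW'^2/2}\Phi'$. Parseval's identity gives the bound. ∎

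If $Y,Y'$ take values in $[0,s]$ and share $k$ moments, centering both at $\mathbb EY'$ gives
$$\chi^2\le4e^{3t/2}\,t^{k+1}/(k+1)!,\qquad t=s^2/\sigma^2.\tag{A.3}$$
For $s=1$ and $k=\lceil2k_n\rceil$, this is at most $n^{-2+o(1)}$.

In all lower bounds we take $X\equiv x$, so that $Y^x=Y$. Suppose that two models have targets at distance $D$, and that the laws of their samples are at total variation distance $\tau$. Le Cam's two-point inequality bounds the minimax risk below by $D(1-\tau)/2$. If $n\chi^2\le1$, then $\tau\le\frac12\sqrt{e-1}$, so the risk is at least $D/6$.

Write $W^{[L]}=\max\{-L,\min(W,L)\}$.

**Lemma A.3.** *Let $T$ be a partial frontier satisfying (R).*

*(i) There is a constant $A$ with the following property. If $Y,Y'$ take values in an interval of length $L$, and $a,b\ge0$ satisfy $S_Y(y+a)\le S_{Y'}(y)+b$ for all $y$, then $T(Y)\le T(Y')+a+ALb^\gamma$.*

*(ii) If $W$ has all moments finite, the limit $T(W):=\lim_{L\to\infty}T(W^{[L]})$ exists. For every $r>1/\gamma$,*
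$$|T(W)-T(W^{[L]})|\le C_rL^{1-r\gamma}(\mathbb E|W|^r)^\gamma.$$

*(iii) For such variables, $T(W_j)\to T(W)$ whenever $W_j\to W$ in law and $\sup_j\mathbb E|W_j|^r<\infty$ for some $r>1/\gamma$. In particular, the extension satisfies (P.2).*

*Proof.* (i) Consider two laws on $[0,1]$ within total variation distance $b\in(0,1/2]$. Their samples of size $n=\lfloor1/(2b)\rfloor$ are within distance $1/2$. Their values of $T$ therefore differ by at most $4R_n(T,0)\le Ab^\gamma$. Enlarging $A$ covers $b>1/2$. By (P.2), the bound is $ALb^\gamma$ on an interval of length $L$.

Now move the lowest mass $\min(b,1)$ of $Y'$ to the right end of the interval. The resulting variable stochastically dominates $Y-a$, and (P.1) gives the claim.

(ii) For $L\le L'\le2L$, the variables $W^{[L]}$ and $W^{[L']}$ lie in an interval of length $4L$. They differ with probability at most $L^{-r}\mathbb E|W|^r$. Apply (i) and sum over the scales $L,2L,4L,\dots$

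(iii) For fixed $L$, $W_j^{[L]}\to W^{[L]}$ in the Lévy metric, so $T(W_j^{[L]})\to T(W^{[L]})$ by (i). By (ii), the truncation errors vanish uniformly in $j$ as $L\to\infty$. ∎

**Lemma A.4.** *Let $T$ be a partial frontier satisfying (R), and fix a compact interval $I\supseteq[0,1]$. For all large $k$ and all $Y,Y'$ with values in $I$,*
$$|T(Y)-T(Y')|\le C\big\{k^{-1}\log k+(17^k\Delta_k(Y,Y'))^\gamma\big\}.$$
*Under (L), the bound $C\{k^{-1}+17^k\Delta_k(Y,Y')\}$ also holds.*

*Proof.* Let $L$ be the length of $I$. Put $l=\lfloor(k-1)/4\rfloor$, $\delta=(4+2/\gamma)k^{-1}\log k$ and $\kappa(t)=\mathrm{Ch}_l(1+\delta^2-t^2)^2$. Then $\kappa\le1$ for $\delta\le|t|\le1$. By (A.1), $\kappa\ge(1+\delta)^{2l}/4$ for $|t|\le\delta/2$. Hence $\eta:=1/\int_{-1}^1\kappa\le k^{-1/\gamma}$ for large $k$.

For $y_0\in I$, the polynomial $u(y)=\eta\int_{-1}^{(y-y_0)/L}\kappa$ has degree at most $k$. On $I$ it satisfies $0\le u\le1$ and
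$$\mathbb 1(y>y_0+L\delta)-\eta\le u(y)\le\mathbb 1(y>y_0-L\delta)+\eta .$$
Lemma A.1 on $[0,1]$ gives $\|u\|\le17^k$. Thus
$$S_Y(y_0+L\delta)\le S_{Y'}(y_0-L\delta)+2\eta+17^k\Delta_k(Y,Y').$$
This is trivially true for $y_0\notin I$. Apply Lemma A.3(i), and then exchange $Y$ and $Y'$.

Under (L), $T$ is Lipschitz for the Wasserstein distance $\sup_f|\mathbb Ef(Y)-\mathbb Ef(Y')|$, where $f$ runs over the 1-Lipschitz functions. By Jackson's theorem, each such $f$ is uniformly within $C/k$ on $I$ of a polynomial $u$ of degree at most $k$. Lemma A.1 gives $\|u\|\le C\,17^k$, and the second bound follows. ∎

### A.2. Proofs

**Proof of Lemma 1.** We join the two laws by a finite chain whose steps either preserve $k$ moments or increase the law stochastically.

Fix $h>0$, and let $V$ be uniform on $[0,h]$ and independent of $Y,Y'$. Let $P$ and $Q$ be the laws of $Y+V$ and $Y'+V+h$. If $u\in\mathcal U_k$, then $\mathbb E\,u(\cdot+V)\in\mathcal U_k$. The hypothesis and the shift by $h$ therefore give $\int u\,d(Q-P)>0$. So the linear form
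$$\Lambda(u')=\int u\,d(Q-P),$$
defined on polynomials of degree at most $k-1$, is strictly positive on every nonzero nonnegative polynomial.

We claim that $\Lambda(q)=\int qg$ for some compactly supported $C^1$ function $g\ge0$. The forms of this type make up a convex cone in a finite-dimensional space. If $\Lambda$ were outside it, separation would give $q\ne0$ with $\Lambda(q)\le0\le\int qg$ for all such $g$. Then $q\ge0$, a contradiction.

Let $U$ be the uniform law on an interval containing the support of $g$. Since $P$ has a density, its moment matrix is invertible. Hence some polynomial $f$ satisfies $\int y^lf\,dP=\int y^l\,dU$ for $0\le l\le k$. For small $\eta>0$, the measure $\widetilde P=(1-\eta f)P+\eta U$ is a probability law with the first $k$ moments of $P$, and $\widetilde P\ge\eta U$. Construct $\widetilde Q$ likewise, with the same $\eta$, and put $P_t=(1-t)\widetilde P+t\widetilde Q$.

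Since $P_t\ge\eta U$, there is an integer $M$ such that $P_t-M^{-1}g'(y)\,dy$ is a probability law for all $t\in[0,1]$. Its survival function exceeds that of $P_t$ by $g/M\geq0$. Integration by parts shows that it shares $k$ moments with $P_{t+1/M}$ when $t\le1-1/M$. Thus $T(P_t)\le T(P_{t+1/M})$.

After $M$ steps we obtain $T(P)\le T(Q)$. Finally,
$$T(Y)\le T(P)\le T(Q)\le T(Y')+2h,$$
and $h$ is arbitrary. ∎

**Proof of Theorem 1.**

*Parity.* A nonconstant monotone polynomial has odd degree, so $\mathcal U_{2j}=\mathcal U_{2j-1}$. If $d(T)\le2j$, Lemma 1 applied in both directions shows that $T$ is determined by $2j-1$ moments.

*Upper bound.* Let $d=d(T)<\infty$. For $Y,Y'$ with values in $[0,1]$, we claim that
$$|T(Y)-T(Y')|\le h:=17\,\Delta_d(Y,Y')^{1/d}.\tag{A.4}$$
We may assume $0<h<1$. For $u\in\mathcal U_d$ and $y\in[0,1]$, Lemma A.1 gives $u(y+h)-u(y)\ge\Delta_d\|u\|$. Hence
$$\mathbb E\,u(Y)\le\mathbb E\,u(Y')+\Delta_d\|u\|\le\mathbb E\,u(Y'+h).$$
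Lemma 1 and symmetry give (A.4). By Jensen's inequality, the risk of $T(\widehat P_d)$ is at most $17(2\,\mathbb Ee_d)^{1/d}$. Now use (A.2) and $(2d)^{1/d}\le2$. This argument also works for $\sigma=0$, so finite degree implies (R).

*Lower bound.* Let $d\le d(T)$ be finite. By (P.2) and the definition of the degree, there are $Y,Y'$ with values in $[0,1]$ that share $d-1$ moments and have $T(Y)\ne T(Y')$. Consider $sY$ and $sY'$, with $s=\min\{1,\sigma n^{-1/(2d)}/5\}$. By (A.3), $n\chi^2\le4e^{3/50}/25<1$. The risk is therefore at least $s|T(Y)-T(Y')|/6$. ∎

**Proof of Theorem 2.**

*Lower bound.* Suppose $d(T)>1/\gamma$, and put $r=\lfloor1/\gamma\rfloor+1\le d(T)$. There are laws $P,Q$ on $[0,1]$ that share $r-1$ moments and have $T(P)\ne T(Q)$. We perturb them so that their characteristic functions agree near zero while their values of $T$ stay apart.

Let $V$ be a real Schwartz function whose Fourier transform equals 1 on $[-1,1]$. For $B\ge1$, put
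$$g_B(y)=\frac1B\int V\Big(\frac{y-t}B\Big)\,d(P-Q)(t).$$
Taylor's formula gives $|g_B(y)|\le C_MB^{-r-1}(1+|y|/B)^{-M}$ for every $M$. Since $\int g_B=0$, it follows that
$$c_B:=\int g_B^+=\int g_B^-=O(B^{-r}),\qquad\int|y|^r|g_B(y)|\,dy=O(1).$$
Define the probability laws
$$P_B=\frac{P+g_B^-\,dy}{1+c_B},\qquad Q_B=\frac{Q+g_B^+\,dy}{1+c_B}.$$
They have all moments finite. Their difference is proportional to $P-Q-g_B\,dy$, so their characteristic functions agree on $[-1/B,1/B]$. By Lemma A.3(iii), $T(P_B)\to T(P)$ and $T(Q_B)\to T(Q)$ as $B\to\infty$. Fix $B$ with $T(P_B)\ne T(Q_B)$.

Let $W\sim P_B$, $W'\sim Q_B$, $k=\lceil2k_n\rceil$ and $s=1/(Bk)$. Put
$$Y=\tfrac12\{1+\sin(sW)\},\qquad Y'=\tfrac12\{1+\sin(sW')\}.$$
For $l\le k$, $Y^l$ is a linear combination of the $e^{ijsW}$ with $|j|\le k$. Hence $Y$ and $Y'$ share $k$ moments, and they take values in $[0,1]$. Moreover, $\sin(sW)/s\to W$ as $s\to0$, with $|\sin(sW)/s|\le|W|$. By (P.2) and Lemma A.3(iii),
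$$T(Y)-T(Y')=\tfrac s2\{T(P_B)-T(Q_B)+o(1)\}.$$
Now (A.3) gives $R_n(T,\sigma)\ge c/k_n$. Theorem 1(i) then forces $d(T)=\infty$.

*Upper bounds.* Take $k=\lfloor k_n/4\rfloor$, so that $k^k\le n^{1/4}$ for large $n$. By (A.2), $17^k\,\mathbb Ee_k\le n^{-3/8+o(1)}$. Lemma A.4 and Jensen's inequality bound the risk of $T(\widehat P_k)$ by $Ck^{-1}\log k$, and by $C/k$ under (L).

Finally, if $\gamma>1/3$ and $d(T)\le1/\gamma$, parity gives $d(T)=1$, so $T$ is the mean. ∎

**Proof of Theorem 3.** The estimator $\widehat\mu_1$ does not involve $\sigma$. Together with Theorem 1, this settles the case of the mean. If $d(T)=\infty$, then $n^aR_n^*(T)\to\infty$ by Theorem 1(ii). Since finite degree implies (R), it remains to treat a $T$ that satisfies (R) and is not the mean.

*(i) Gaussian smoothing changes $T$.* We show that $T(Y+N)\ne T(Y)$ for some bounded $Y$. The idea that independent noise can turn a difference in means into stochastic dominance appears in Pomatto *et al.* (2020). We need a quantitative, truncated version for Gaussian noise.

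Suppose that $T(Y+N)=T(Y)$ for all bounded $Y$. In particular, $T(N)=0$. Take $Y$ with $\mathbb EY=0$ and $|Y|\le1$. For $s\downarrow0$, put $a=s^{3/2}$, $L=s^{-1/4}$ and $W=N+sY-a$.

If $|y|\le L$ and $|\xi-y|\le2s$, then $|\Phi''(\xi)|\le CL\Phi'(y)$. Hence, uniformly for $|y|\le L$,
$$S_W(y)=1-\mathbb E\,\Phi(y+a-sY)=S_N(y)-\{a+O(s^2L)\}\Phi'(y).$$
Since $s^2L=o(a)$, the variable $N^{[L]}$ stochastically dominates $W^{[L]}$ for small $s$. Lemma A.3(ii) with $r=7/\gamma$ gives
$$sT(Y)-a=T(W)\le T(N)+O(L^{-6})=O(s^{3/2}).$$
Thus $T(Y)\le0$. The same argument with $W=N+sY+a$ gives $T(Y)\ge0$. By (P.2), $T$ is the mean, a contradiction.

*(ii) Lower bound.* Let $N_k$ be independent of the other variables and follow the $k$-point Gauss-Hermite quadrature law. It is symmetric, shares $2k-1$ moments with $N$, and satisfies $|N_k|\le2\sqrt k$. Wu and Yang (2020) also use Gauss quadrature in the unknown-variance problem.

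Fix a bounded, centered $Y$ with $T(Y+N)\ne T(Y)$. Put $k=\lceil2k_n\rceil$ and $s=1/(8\sqrt k)$. For large $n$, both of the following models are admissible:

- output $\frac12+sY$, with noise variance $\sigma_0^2+s^2$;
- output $\frac12+s(Y+N_k)$, with noise variance $\sigma_0^2$.

Since $N_k\to N$ in law with convergent moments, Lemma A.3(iii) shows that the targets differ by at least $cs$.

Apply Lemma A.2 with $W=s(Y+N)$, $W'=s(Y+N_k)$ and $\sigma=\sigma_0$. These variables share $k$ moments. For large $k$ and $l>k$, their $l$th moments are at most $(3s\sqrt l)^l$ in absolute value. Therefore
$$\chi^2\le C\sum_{l>k}(9es^2/\sigma_0^2)^l\le n^{-2+o(1)},$$
and $R_n^*(T)\ge c\,k_n^{-1/2}$.

*(iii) Estimation of the variance.* We use a moment estimator in the spirit of Lindsay (1989). Take $k=2\lfloor k_n/8\rfloor$. Let $G$ be the event that the sample means of $Z^l$ and $Z^l\mathbb 1(X\le x)$, for all $l\le k$, are within $n^{-1/4}$ of their expectations. By Chebyshev's inequality, $\mathbb P(G^c)\le n^{-1/4+o(1)}$ uniformly over the model. For $s\le\sigma_1$ and $l\le k$,
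$$\|h_l^s\|\le(1+\sigma_1\sqrt k)^k\le n^{1/8+o(1)}.\tag{A.5}$$

Choose a law $\widetilde P$ on $[0,1]$ and $\widetilde\sigma\in[\sigma_0,\sigma_1]$ so that the first $k$ moments of $\widetilde P*\mathcal N(0,\widetilde\sigma^2)$ are closest, in the maximum norm, to the sample moments of $Z$. Put $s=\min(\sigma,\widetilde\sigma)$. On $G$, (A.5) shows that the expectations of $h_k^s$ under the fitted and true laws differ by at most 1 for large $n$.

Under the law with the smaller noise variance, this expectation is at most 1. Under the other law it is at least
$$|\widetilde\sigma^2-\sigma^2|^{k/2}\,\mathbb EN^k\ge\big\{|\widetilde\sigma^2-\sigma^2|\,k/(2e)\big\}^{k/2}.$$
Hence $|\widetilde\sigma^2-\sigma^2|\le16/k$ on $G$. Put $\widehat\sigma^2=\widetilde\sigma^2-16/k$, which is positive for large $n$. On $G$ we have $\tau^2:=\sigma^2-\widehat\sigma^2\in[0,32/k]$.

*(iv) Upper bounds.* Compute (2) with $\widehat\sigma$ in place of $\sigma$. Let $\widehat P$ be a law on $I=[-12,13]$ whose first $k$ moments are closest to these estimates. For the realized value of $\tau$, consider
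$$Y_\tau=Y^x+\tau N_k\mathbb 1(X\le x),$$
which takes values in $I$. On $G$, (A.5) shows that the estimates are within $n^{-1/8+o(1)}$ of the moments of $Y_\tau$. Lemma A.4 then gives $|T(\widehat P)-T(Y_\tau)|\le Ck^{-1}\log k$. Off $G$, the error of $T(\widehat P)$ is bounded. It remains to bound $D=|T(Y_\tau)-T(Y^x)|$.

In general, take $l=\lceil\gamma^{-1}\log k\rceil$ and $t=\sqrt{2el}$. Then $\mathbb P(|N_k|>t)\le t^{-2l}\,\mathbb EN^{2l}\le k^{-1/\gamma}$. Lemma A.3(i) gives $D\le\tau t+C/k\le C\sqrt{k^{-1}\log k}$, which proves (5).

Under (L), we have $D\le C\tau\le Ck^{-1/2}$.

Finally, let $d=d(T)<\infty$. By (6), $c_d=\Theta_d(N_k)\ge0$ does not depend on $k\ge d$. For $u\in\mathcal U_d$, the polynomial $v(t)=\mathbb E\,u(Y^x+\tau t\,\mathbb 1(X\le x))$ is nondecreasing and has degree at most $d$. Apply (6) to $v(t)$ and to $-v(-t)$, and use the symmetry of $N_k$. This gives $v(-c_d)\le\mathbb E\,v(N_k)\le v(c_d)$, which is trivial if $v$ is constant. Consequently,
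$$\mathbb E\,u(Y^x-c_d\tau)\le\mathbb E\,u(Y_\tau)\le\mathbb E\,u(Y^x+c_d\tau).$$
Lemma 1 gives $D\le c_d\tau\le Ck^{-1/2}$. ∎

**Proof of Theorem 4.** Each term in (6) satisfies (P.1) and lies between the endpoints of $Y$. The set $\mathcal U_d$ is invariant under increasing affine changes of variable, so $\Theta_d$ satisfies (P.2). Its degree $d'$ is clearly at most $d$. If $Y$ is Bernoulli with parameter $b$, the choice $u(y)=y^d$ and (A.4) give
$$b^{1/d}\le\Theta_d(Y)\le17\,b^{1/d'}.$$
Letting $b\to0$ shows that $d'=d$.

By Theorem 1, the assumption on $T$ excludes $d(T)\ge d+2$, and parity gives $d(T)\le d$. For $\theta=\Theta_d(Y)$, we have $\mathbb E\,u(Y)\le u(\theta)$ for all $u\in\mathcal U_d$. Lemma 1 yields $T(Y)\le T(\theta)=\theta$. ∎

**Proof of Theorem 5.** (i) For $u=\sum a_ly^l$, put $\widehat{\mathbb E}u=a_0+\sum_{l\geq 1} a_l\widehat\mu_l$. As in (7), $\widehat\Theta_d$ is the projection on $[0,1]$ of $\sup_{u\in\mathcal U_d}u^{-1}(\widehat{\mathbb E}u)$.

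Let $h=17e_d^{1/d}$, and suppose $h\le1$. At $y=u^{-1}(\mathbb E\,u(Y^x))\in[0,1]$, Lemma A.1 gives $|u(y\pm h)-u(y)|\ge e_d\|u\|$. Hence $|u^{-1}(\widehat{\mathbb E}u)-y|\le h$ for every $u\in\mathcal U_d$. It follows that $|\widehat\Theta_d-\Theta_d(Y^x)|\le h$, which is also true if $h>1$. Conclude by (A.2).

(ii) Write $S=S_{Y^x}$ and $F=1-S$. For any polynomial $u$ and any $\theta$,
$$u(\theta)-\mathbb E\,u(Y^x)=\int_{-\infty}^\theta u'F-\int_\theta^\infty u'S=\int u'w_\theta,\tag{A.6}$$
where $w_\theta=F\,\mathbb 1_{(-\infty,\theta)}-S\,\mathbb 1_{[\theta,\infty)}$. So $H(\theta,\mu)$ represents the bilinear form $(q_1,q_2)\mapsto\int q_1q_2w_\theta$. This form is positive definite at $\theta=\varphi(x)$. Therefore $0<\mathbb EY^x\le\Theta_d(Y^x)<\varphi(x)\le1$.

Now let $\theta=\Theta_d(Y^x)$. By minimality, $H(\theta,\mu)$ is positive semidefinite and singular. Let $q\ne0$ be in its kernel. If $q(\theta)=0$, write $q=(y-\theta)q_1$. Then
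$$0=\int q\,q_1w_\theta=-\int|y-\theta|\,q_1^2\,|w_\theta|<0,$$
because $Y^x$ is not constant. Thus evaluation at $\theta$ is injective on the kernel. The kernel is therefore one-dimensional, and we may normalize $q(\theta)=1$.

The smallest eigenvalue of $H$ is simple, hence smooth near $(\theta,\mu)$. By (7), its gradient there is a positive multiple of $(1,-a_1,\dots,-a_d)$. It is also globally nondecreasing in $\theta$. By the implicit function theorem, $\widehat\Theta_d$ is a smooth function of $\widehat\mu$ near $\mu$, with gradient $(a_1,\dots,a_d)$.

The central limit theorem and the delta method give the limit law. The variance is positive because $\sum a_lh_l^\sigma$ is a nonconstant polynomial and $Z$ has a density given $X\le x$. ∎

**Proof of Theorem 6.** (i) By (P.2), we may take $a=0$ and $\varphi(x)=1$. For $b>0$, put $\delta=(b\log d/d)^2$ and $\theta=1-\delta$. Let $\eta>0$ be small and fixed.

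Suppose first that $b>\rho$. Put $J=(d+1)/2$ and $z=2y/\theta-1$, and take $u'=q^2$ with
$$q(y)=\frac{\mathrm{Ch}_J(z)-1}{z-1}.$$
Then $u\in\mathcal U_d$. For $|z|\le1$ we have $|q|\le\min\{J^2,2/(1-z)\}$, so $\int_0^\theta q^2F\le2J^2$.

For $y\in[1-2\eta\delta,1-\eta\delta]$ and large $d$, we have $2(1-2\eta)\delta\le z-1\le4\delta$ and $S(y)\ge d^{-2\rho+o(1)}$. By (A.1), $\mathrm{Ch}_J(z)\ge d^{\,b\sqrt{1-2\eta}+o(1)}$ on this interval. Hence
$$\int_\theta^1q^2S\ge d^{\,2+2b\sqrt{1-2\eta}-2\rho+o(1)}.$$
For small $\eta$, this eventually exceeds $2J^2$. By (A.6), $\Theta_d(Y^x)>\theta$.

Suppose next that $b<\rho$. For any $u\in\mathcal U_d$, put $D=u(\theta)-u(\eta)$. Then $\int_0^\theta u'F\ge F(\eta)D$, with $F(\eta)>0$. A polynomial of degree at most $d$ that is bounded by 1 on $[-1,1]$ is bounded by $\mathrm{Ch}_d$ on $[1,\infty)$. Apply this to $u-u(\eta)$ on $[\eta,\theta]$. With (A.1), we get
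$$\int_\theta^1u'S\le S(\theta)\,D\,\mathrm{Ch}_d\Big(1+\frac{2\delta}{\theta-\eta}\Big)\le D\,d^{-2\rho+2b/\sqrt{1-\eta}+o(1)}.$$
For small $\eta$, this is $o(D)$ uniformly in $u$. By (A.6), $\Theta_d(Y^x)\le\theta$ for large $d$. This proves (i).

(ii) The argument for $b>\rho$ uses only that the variable lies in $[0,1]$, has right endpoint 1, and satisfies the lower bound on $S$. Applied to $Y^x+1-\varphi(x)$, it gives
$$0\le\varphi(x)-\Theta_d(Y^x)\le(2\rho\log d/d)^2$$
for large $d$, uniformly over the class. For $d\sim k_n/6$, Theorem 5(i) bounds the estimation error by $(\log n)^{-5/2+o(1)}$. This proves the upper bound.

For the lower bound, put $k=\lceil2k_n\rceil$, $\delta=(\rho\log k/k)^2/8$ and $y_*=\frac12+\delta$. Let $y_0,\dots,y_k$ be the extreme points of $\mathrm{Ch}_k(4y-1)$ on $[0,\frac12]$. Lagrange interpolation gives $u(y_*)=\sum_j\lambda_ju(y_j)$ for all $u$ of degree at most $k$. The $\lambda_j$ alternate in sign, so
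$$\sum_j|\lambda_j|=\mathrm{Ch}_k(1+4\delta)\le k^\rho.$$

Put $M=\sum\lambda_j^+=1+\sum\lambda_j^-$. Let $P$ give mass $1/(2M)$ to $y_*$ and $\lambda_j^-/(2M)$ to each $y_j$. Let $Q$ give mass $\lambda_j^+/(2M)$ to each $y_j$. Give both laws an additional mass $\frac12$ at the point $\frac12$.

These laws share $k$ moments, and their right endpoints differ by $\delta$. Both belong to the class for large $k$, since $\ell\le\frac12$ and $1/(2M)\ge k^{-\rho}/2\ge\ell\delta^\rho$. By (A.3), the minimax risk is at least $\delta/6$. ∎
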